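\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\qed}{\hfill$\square$}

\title{\bf Diameter Laws for Max--Min and Circumcenter\\ Consensus on Fixed Bidirectional Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence rate of the max--min consensus algorithm of Shi and Johansson on a fixed, connected, bidirectional graph with synchronous updates. Each node puts weights $\alpha_k,\eta_k,\beta_k$ on the smallest state it sees, its own state, and the largest state it sees. Suppose that $\alpha_k=\beta_k$ for all $k$, or that $\eta_k^2\geq\alpha_k\beta_k$ for all $k$. We prove that the worst-case disagreement at every time is then exactly the same on all graphs of diameter $D$: it is the largest probability with which a random walk with these step probabilities stays within $D$ consecutive sites. A five-node example shows that this can fail for other weights. For all constant weights with $\eta<1$ and all $D\geq2$, the halving time is of order $D^2/(\alpha+\beta+|\alpha-\beta|D)$, which describes the passage from averaging to maximizing. We then consider states in a Euclidean space of any dimension, or in any Hadamard space, where the unbiased rule becomes the circumcenter algorithm. With constant self-confidence $\eta<1$, its halving time is of order $D^2/(1-\eta)$ on every graph with $D\geq 2$, whatever the number of nodes and the dimension. With $\eta=0$ and initial states in a unit ball, neighbors are within $2/\sqrt{k+1}$ after $k$ steps. Over all graphs and dimensions, no deterministic distributed algorithm with outputs in the convex hull of the inputs improves this guarantee by more than a factor of four.
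\end{abstract}

\section{Introduction}

Distributed averaging and distributed maximizing depend on the network in different ways. The speed of linear averaging is set by the spectrum of the weight matrix \cite{ot}, and one bottleneck can make it arbitrarily slow on a graph of diameter three. The worst-case running time of max-consensus is simply the diameter.

Shi and Johansson \cite{sj} placed the two mechanisms in one family, in which a node combines its own state with the smallest and the largest state in its neighborhood; see also \cite{sxj}. They gave conditions for finite-time and asymptotic consensus and named the convergence rates as a remaining challenge. The difficulty is that the links in use depend on the states and need not form a connected graph, even when the communication graph is fixed.

The best results we know concern the unbiased scalar rule, which is also the dynamic programming equation of tug-of-war \cite{pssw}. Amir, Nazarov and Peres \cite{anp} proved that its asynchronous version reaches accuracy $\epsilon$ in $O(D^2\log(2/\epsilon))$ sweeps on a graph of diameter $D$, and constructed graphs on which the order $D^2$ is attained. Gan \cite{gan} extended the lower bound to every graph at the cost of a factor equal to the maximum degree. These bounds hold up to constant or larger factors. They do not treat biased or time-varying weights, and their proofs use the order of the real line.

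For vector states, the counterpart of the unbiased rule moves each node to the center of the smallest ball containing the states it sees. This is the circumcenter algorithm of Ando et al.\ \cite{ando}. For robots that see everything within unit distance, Castenow et al.\ \cite{castenow} proved a gathering time quadratic in the Euclidean diameter of the swarm. Their argument uses the fact that nearby robots become neighbors. Dimension-free contraction rates are also known when every two nodes hear a common node \cite{fn}, and the circumcenter rule was recently analyzed in such settings by Melnyk \cite{melnyk} and by Aab, Melnyk and Schmid \cite{ams}. For bidirectional graphs that assumption means $D\leq2$, and sparser graphs are handled there by storing and relaying states over many rounds. Pairwise gossip in nonpositively curved spaces was studied in \cite{bj}, with graph-dependent constants. To our knowledge, no bound polynomial in $D$ alone was available for the circumcenter iteration on a general fixed graph.

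This paper shows that, on fixed bidirectional graphs with synchronous updates, the diameter governs all of these algorithms. For scalar states, and for weights that are either unbiased or sufficiently self-confident, we compute the worst-case disagreement exactly, at every time and on every graph. For all constant weights we find the halving time up to absolute constants. It changes from quadratic to linear in $D$ as the bias grows beyond order $1/D$. For the circumcenter algorithm we prove a quadratic law in every Hadamard space, with no dependence on the size of the network or on the dimension. We also show that this memoryless rule reduces the disagreement between neighbors as fast, up to a factor of four in the worst case, as any deterministic algorithm that respects the convex hull.

Section 2 sets up the model, and Section 3 proves two lower bounds. Scalar states are treated in Section 4 and vector states in Section 5. Section 6 gives examples, and Section 7 lists what remains open.

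\section{Problem Definition}

\subsection{Network}

Throughout, $\G=(\mathcal V,\mathcal E)$ is a fixed, connected, bidirectional graph with $n\geq2$ nodes. Its graph distance is $d(i,j)$ and its diameter is $D$. The neighbor set $\N_i=\{j:d(i,j)\leq1\}$ contains $i$ itself. All nodes update at each time $k=0,1,\dots$.

\subsection{Algorithm}

Node $i$ holds a state $x_i(k)\in\mathbb R$. Put $m_i(k)=\min_{j\in\N_i}x_j(k)$ and $M_i(k)=\max_{j\in\N_i}x_j(k)$. The algorithm of \cite{sj} is
\begin{equation}\label{alg}
x_i(k+1)=\alpha_k m_i(k)+\eta_k x_i(k)+\beta_k M_i(k),
\end{equation}
where $\alpha_k,\eta_k,\beta_k\geq0$ and $\alpha_k+\eta_k+\beta_k=1$. The weight $\eta_k$ is the \emph{self-confidence}. Two conditions on the weights will be used:
\begin{itemize}
\item[{\bf W1}] {\it (No bias)} $\alpha_k=\beta_k$ for all $k$.
\item[{\bf W2}] {\it (Sufficient self-confidence)} $\eta_k^2\geq\alpha_k\beta_k$ for all $k$.
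\end{itemize}
Condition W1 includes the midpoint rule $\alpha_k=\beta_k=1/2$. Condition W2 includes max-consensus, min-consensus, and all weights with $\eta_k\geq1/3$.

\subsection{Problem}

Let $h(k)=\min_ix_i(k)$, $H(k)=\max_ix_i(k)$ and $\Phi(k)=H(k)-h(k)$. Along (\ref{alg}), $h$ does not decrease and $H$ does not increase.

\begin{defn}\label{def1}
The \emph{worst-case disagreement} at time $k$ and the \emph{consensus time} for $\epsilon\in(0,1)$ are
$$
\kappa_k(\G)=\sup_{x(0):\,\Phi(0)>0}\frac{\Phi(k)}{\Phi(0)},\qquad T_\epsilon(\G)=\inf\{k:\kappa_k(\G)\leq\epsilon\}.
$$
\end{defn}

We compare these with a one-dimensional quantity. Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_k$ equal to $1,0,-1$ with probabilities $\alpha_k,\eta_k,\beta_k$. Put $S_t=\sum_{k<t}\xi_k$ and
$$
q_k(D)=\max_{1\leq j\leq D}\Prob\big(1\leq j+S_t\leq D\ \text{ for } t=0,\dots,k\big).
$$
Equivalently, $q_k(D)$ is the largest column sum of $Q_{k-1}\cdots Q_0$, where the $D\times D$ matrix $Q_k$ acts by
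$$
(Q_kg)(j)=\alpha_kg(j-1)+\eta_kg(j)+\beta_kg(j+1),\qquad g(0)=g(D+1)=0.
$$
For constant weights, $q_k(D)$ is an operator norm of the $k$th power of a tridiagonal Toeplitz matrix. The standard formula for the eigenvalues of such a matrix gives
\begin{equation}\label{rho}
q_k(D)\geq\rho^k,\qquad \lim_{k\to\infty}q_k(D)^{1/k}=\rho,\qquad\text{where}\quad \rho=\eta+2\sqrt{\alpha\beta}\cos\frac{\pi}{D+1}.
\end{equation}

\section{Convergence Impossibilities}

We prove two lower bounds. The first applies to Algorithm (\ref{alg}) on every graph. The second applies to a general class of algorithms on one family of graphs.

A \emph{profile} is a sequence of non-decreasing functions $\phi_k:\{0,\dots,D\}\to\mathbb R$ satisfying
\begin{equation}\label{prof}
\phi_{k+1}(j)=\alpha_k\phi_k(j-1)+\eta_k\phi_k(j)+\beta_k\phi_k(j+1),
\end{equation}
with the conventions $\phi_k(-1)=\phi_k(0)$ and $\phi_k(D+1)=\phi_k(D)$. It is a monotone solution of (\ref{alg}) on a path. The gaps $g_k(j)=\phi_k(j)-\phi_k(j-1)$, $1\leq j\leq D$, obey $g_{k+1}=Q_kg_k$. Hence any non-decreasing function starts a profile, and
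\begin{equation}\label{width}
\phi_k(D)-\phi_k(0)\leq q_k(D)\big(\phi_0(D)-\phi_0(0)\big).
\end{equation}
For each $k$, equality holds for some $\phi_0$ with a single unit gap.

The next lemma is a time-dependent form of the comparison with cones used for tug-of-war \cite{pssw,pps}. Distance profiles also underlie the lower bound in \cite{gan}.

\begin{lem}\label{radial}
Let $\phi$ be a profile and $v$ a node. Each of the statements
$$
\text{(i)}\ \ x_i(k)\leq\phi_k\big(d(v,i)\big)\ \text{ for all } i,\qquad\quad
\text{(ii)}\ \ x_i(k)\geq\phi_k\big(D-d(v,i)\big)\ \text{ for all } i,
$$
if true at some time, is true at all later times.
\end{lem}
{\it Proof.} Assume (i) at time $k$ and let $j=d(v,i)$. Every neighbor of $i$ is within distance $\min\{j+1,D\}$ of $v$, so $M_i(k)\leq\phi_k(j+1)$. Some neighbor is at distance $\max\{j-1,0\}$ from $v$, so $m_i(k)\leq\phi_k(j-1)$. Comparing (\ref{alg}) with (\ref{prof}) gives (i) at time $k+1$. Under (ii), the same two observations give $m_i(k)\geq\phi_k(D-j-1)$ and $M_i(k)\geq\phi_k(D-j+1)$, which yields (ii) at time $k+1$. \qed

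\begin{thm}\label{lower}
For all weights and all $k$, Algorithm (\ref{alg}) satisfies $\kappa_k(\G)\geq q_k(D)$.
\end{thm}
{\it Proof.} Choose nodes $u,v$ with $d(u,v)=D$, and choose $\phi_0$ with a single unit gap giving equality in (\ref{width}). Set $x_i(0)=\phi_0(d(u,i))$, so that $\Phi(0)=1$. Since $d(u,i)\geq D-d(v,i)$, statement (i) of Lemma \ref{radial} holds with center $u$ and statement (ii) holds with center $v$. Thus $x_v(k)-x_u(k)\geq\phi_k(D)-\phi_k(0)=q_k(D)$. \qed

\medskip

Now let the initial states be vectors. A \emph{valid $k$-step algorithm} on $\G$ assigns to each node $i$ an output $y_i$ with two properties: $y_i$ is a function of the initial states within distance $k$ of $i$, and $y_i$ always lies in the convex hull of all initial states. The function may depend on $i$ and $\G$ in any way. Identifiers, knowledge of the graph, and unlimited memory and messages are therefore allowed. The following proof adapts Enflo's cube argument \cite{enflo}.

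\begin{thm}\label{cube}
For every $k\geq1$ there are a graph and initial states in the unit ball of $\mathbb R^{4k}$ such that, under every valid $k$-step algorithm, two neighbors have outputs at distance at least $1/(2\sqrt k)$.
\end{thm}
{\it Proof.} Let $\nu=4k$. Take the hypercube graph on $\{-1,1\}^\nu$ with $x_v(0)=v/\sqrt\nu$. The output $y_v$ does not change if all initial states at distance more than $k$ from $v$ are replaced by $x_v(0)$. So $y_v$ lies in the convex hull of $\{x_w(0):d(v,w)\leq k\}$, and therefore
$$
\langle y_v,x_v(0)\rangle\geq1-2k/\nu=1/2.
$$
Let $L$ be the largest distance between the outputs of neighbors, and let $v^l$ be $v$ with coordinate $l$ flipped. Averaging over a uniformly random $v$ gives
$$
\frac12\leq\frac1{\sqrt\nu}\sum_{l=1}^\nu\Exp\big[v_l\,(y_v)_l\big]
=\frac1{2\sqrt\nu}\sum_{l=1}^\nu\Exp\big[v_l\,(y_v-y_{v^l})_l\big]\leq\frac{\sqrt\nu}{2}L .
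$$
Hence $L\geq1/\sqrt\nu$. \qed

\section{Scalar States}

\subsection{Convergence Rates}

Our first main result is that the bound of Theorem \ref{lower} is exact under either condition on the weights.

\begin{thm}\label{exact}
Suppose W1 or W2 holds. On every connected bidirectional graph of diameter $D$, Algorithm (\ref{alg}) satisfies
$$
\kappa_k(\G)=q_k(D)\qquad\text{for all } k\geq0.
$$
\end{thm}

In the worst case, then, a path, an expander and a tree of the same diameter behave identically at every time. Some condition on the weights is needed, as Example 1 in Section 6 shows. Combining Theorem \ref{exact} with (\ref{rho}) gives the asymptotic rate.

\begin{coro}\label{rate}
For constant weights with $\alpha=\beta$ or $\eta^2\geq\alpha\beta$,
$$
\lim_{k\to\infty}\kappa_k(\G)^{1/k}=\eta+2\sqrt{\alpha\beta}\cos\frac{\pi}{D+1}.
$$
\end{coro}

The next theorem requires neither W1 nor W2.

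\begin{thm}\label{trans}
Let the weights be constant, with $\sigma=\alpha+\beta>0$ and bias $b=|\beta-\alpha|$. Let $D\geq2$.

(i) With $\tau=D^2/(\sigma+bD)$, we have $\tau/12\leq T_{1/2}(\G)\leq26\,\tau$.

(ii) If $b>0$ and $\epsilon\in(0,1)$, then $|T_\epsilon(\G)-D/b|\leq C\sqrt D$, where $C$ depends only on the weights and on $\epsilon$.
\end{thm}

The algorithm thus behaves like averaging when $b\ll\sigma/D$ and like maximizing when $b\gg\sigma/D$. Part (ii) shows what remains of the finite-time convergence of max-consensus under any fixed nonzero bias: the worst-case disagreement falls from nearly one to nearly zero in a window of width $O(\sqrt D)$ around time $D/b$.

\subsection{Proofs}

When only one update is involved, we drop the index $k$ and mark quantities at time $k+1$ by a prime.

\subsubsection{Proof of Theorem \ref{exact} under W2}

By Theorem \ref{lower}, only the upper bound is needed. Given a profile $\phi$, consider the following two properties.
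\begin{itemize}
\item[$(A_k)$] For all neighbors $i,l$ and all $0\leq j<D$: if $x_i(k)<\phi_k(j)$, then $x_l(k)<\phi_k(j+1)$.
\item[$(B_k)$] $\phi_k(0)\leq x_i(k)<\phi_k(D)$ for all $i$.
\end{itemize}
The first says that no link jumps over a gap of the profile. The following claim is a graph analogue of the variation diminishing property \cite{karlin}, in which W2 plays the role of total positivity of order two.

\medskip\noindent
{\it Claim 1.} $(A_k)$ and $(B_k)$ together imply $(A_{k+1})$.

For every node $i$ and every $0\leq j\leq D$ we have
\begin{equation}\label{impl}
x_i\geq\phi(j)\ \Rightarrow\ m_i\geq\phi(j-1),\qquad\quad x_i<\phi(j)\ \Rightarrow\ M_i<\phi(j+1).
\end{equation}
These follow from $(A_k)$, except for the first with $j=0$ and the second with $j=D$, which follow from $(B_k)$. Suppose that some neighbors $i,l$ and some $0\leq j<D$ satisfy $x_i'<\phi'(j)$ and $x_l'\geq\phi'(j+1)$. Put
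$$
a=x_i-\phi(j),\qquad c=\phi(j+1)-x_l.
$$
If $c\leq0$, then $(A_k)$ gives $x_i\geq\phi(j)$, so $m_i\geq\phi(j-1)$. Also $M_i\geq x_l\geq\phi(j+1)$. This forces $x_i'\geq\phi'(j)$, contrary to assumption. Hence $c>0$, and (\ref{impl}) gives $M_l<\phi(j+2)$. Since $m_l\leq x_i$,
\begin{equation}\label{one}
0\leq x_l'-\phi'(j+1)\leq\alpha a-\eta c+\beta\big(M_l-\phi(j+2)\big).
\end{equation}
If $a<0$, the right side would be a convex combination of three negative numbers. So $a\geq0$, and (\ref{impl}) gives $m_i\geq\phi(j-1)$. Since $M_i\geq x_l$,
$$
0>x_i'-\phi'(j)\geq\eta a-\beta c.
$$
Thus $0\leq\eta a<\beta c$. In particular $\beta>0$, so (\ref{one}) gives $0\leq\eta c<\alpha a$. Multiplying the two inequalities yields $\eta^2ac<\alpha\beta ac$, which contradicts W2. This proves Claim 1.

\medskip\noindent
{\it Claim 2.} If $(A_0)$ holds, then for every $K$ we have $h(K)\geq\phi_K(0)$ or $H(K)\leq\phi_K(D)$.

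This is clear if $(B_K)$ holds. Otherwise let $s\leq K$ be the first time at which $(B_s)$ fails. By Claim 1, $(A_s)$ still holds. There are two cases.

Suppose $x_v(s)<\phi_s(0)$ for some $v$. Applying $(A_s)$ along shortest paths from $v$, which have length at most $D$, gives $x_i(s)<\phi_s(d(v,i))$ for all $i$. Lemma \ref{radial}(i) then gives $H(K)\leq\phi_K(D)$.

Suppose instead that $x_v(s)\geq\phi_s(D)$ for some $v$. The contrapositive of $(A_s)$ gives $x_i(s)\geq\phi_s(D-d(v,i))$ for all $i$. Lemma \ref{radial}(ii) then gives $h(K)\geq\phi_K(0)$. This proves Claim 2.

\medskip

Now let all initial states lie in $[0,1)$. For $\theta\in[0,D+1]$, let $\phi^\theta$ be the profile with
$$
\phi^\theta_0(j)=\min\big\{1,\max\{0,\,j+1-\theta\}\big\}.
$$
If $\phi_0^\theta(j)>0$ and $j<D$, then $\phi_0^\theta(j+1)=1$. Hence $(A_0)$ holds for every $\theta$. By Claim 2, the closed sets
$$
\{\theta:h(K)\geq\phi^\theta_K(0)\}\qquad\text{and}\qquad\{\theta:H(K)\leq\phi_K^\theta(D)\}
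$$
cover $[0,D+1]$. The first contains $D+1$, where the profile is identically $0$. The second contains $0$, where it is identically $1$. An interval is connected, so some $\theta$ belongs to both sets. For this $\theta$, (\ref{width}) gives
$$
\Phi(K)\leq\phi^\theta_K(D)-\phi_K^\theta(0)\leq q_K(D).
$$
Algorithm (\ref{alg}) commutes with translations and positive scalings, so $\kappa_K(\G)\leq q_K(D)$. \qed

\subsubsection{Proof of Theorem \ref{exact} under W1}

Here we follow the evolution of a modulus of continuity, as is done in \cite{ac} for parabolic equations and in \cite{anp} for the asynchronous midpoint rule. Exactness comes from using only even distances and treating odd diameters separately. Let
$$
\Omega_k(j)=\max\{x_i(k)-x_l(k):d(i,l)\leq2j\},\qquad J=\lceil D/2\rceil.
$$
Then $\Omega_k(0)=0$, and $\Omega_k(j)=\Phi(k)$ for $j\geq J$. Under W1,
$$
x_i'-x_l'=\alpha(m_i-M_l)+\eta(x_i-x_l)+\alpha(M_i-m_l).
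$$
Let $j\geq1$ and $d(i,l)\leq2j$. Some node of $\N_i$ is within distance $2j-2$ of some node of $\N_l$, and every node of $\N_i$ is within distance $2j+2$ of every node of $\N_l$. Therefore
\begin{equation}\label{mirror}
\Omega'(j)\leq\alpha\Omega(j-1)+\eta\Omega(j)+\alpha\Omega(j+1).
\end{equation}

Suppose $D$ is odd, so that $D-1=2(J-1)$, and let $i,l$ be any two nodes. The set $\N_l$ contains a node within distance $D-1$ of a node attaining $M_i$, so $M_i-M_l\leq\Omega(J-1)$. Likewise $\N_i$ contains a node within distance $D-1$ of a node attaining $m_l$, so $m_i-m_l\leq\Omega(J-1)$. Hence
\begin{equation}\label{odd}
\Omega'(J)\leq2\alpha\Omega(J-1)+\eta\Omega(J)\qquad\text{for odd } D.
\end{equation}

Define $W_k(j)=\Omega_k(\min\{j,D+1-j\})$ for $0\leq j\leq D+1$. We claim that $W_{k+1}(j)\leq(Q_kW_k)(j)$ for $1\leq j\leq D$. By symmetry it suffices to take $j\leq J$. For $j<J$ the claim is (\ref{mirror}). For $j=J$ and even $D$ it is again (\ref{mirror}), because $W_k(J+1)=\Omega_k(J)=\Omega_k(J+1)$. For $j=J$ and odd $D$ it is (\ref{odd}).

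Since $W_0(j)\leq\Phi(0)$ for all $j$, it follows that $\Phi(k)=W_k(J)$ is at most $\Phi(0)$ times a row sum of $Q_{k-1}\cdots Q_0$. Under W1 each $Q_k$ is a linear combination of the identity and the adjacency matrix of a path. The product is therefore symmetric, and its row sums are at most $q_k(D)$. Together with Theorem \ref{lower} this gives the result. \qed

\subsubsection{Proof of Theorem \ref{trans}}

Replacing $x$ by $-x$ if necessary, assume $\alpha\leq\beta$. Then $S_t$ has mean $-bt$ and variance at most $\sigma t$. Normalize the initial states so that $h(0)=-1/2$ and $H(0)=1/2$.

\medskip\noindent
{\it Step 1: a local estimate.} Let $\omega_i(k)=M_i(k)-m_i(k)$ and $\omega(k)=\max_i\omega_i(k)$. We show that
\begin{equation}\label{grad}
2\alpha(k+1)\,\omega(k)^2\leq1.
\end{equation}
The argument is a discrete form of Bernstein's method, which applies the maximum principle to $t|\nabla u|^2+u^2$ for a solution $u$ of the heat equation.

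Let $u,v\in\N_i$ attain $m_i(k)$ and $M_i(k)$, and put $\gamma=\alpha\beta/\sigma\geq\alpha/2$. Convexity of the square and the identity $(\alpha y+\beta z)^2/\sigma=\alpha y^2+\beta z^2-\gamma(z-y)^2$ give
\begin{equation}\label{sq}
\gamma\omega_i(k)^2+x_i(k+1)^2\leq\alpha x_u(k)^2+\eta x_i(k)^2+\beta x_v(k)^2.
\end{equation}
Let $k\geq1$. Node $i$ is a neighbor of both $u$ and $v$. With the right sides evaluated at time $k-1$, we thus have
\begin{align*}
x_v(k)&=\eta x_v+\sigma m_v+\beta\omega_v\leq\eta M_i+\sigma x_i+\beta\omega_v,\\
x_u(k)&=\eta x_u+\sigma M_u-\alpha\omega_u\geq\eta m_i+\sigma x_i-\alpha\omega_u.
\end{align*}
Subtracting, squaring and using convexity,
\begin{equation}\label{om}
\omega_i(k)^2\leq\alpha\omega_u(k-1)^2+\eta\omega_i(k-1)^2+\beta\omega_v(k-1)^2.
\end{equation}
Put $F_i(k)=\gamma(k+1)\omega_i(k)^2+x_i(k+1)^2$. Adding $\gamma k$ times (\ref{om}) to (\ref{sq}) shows that $F_i(k)\leq\max_jF_j(k-1)$. By (\ref{sq}) we also have $F_i(0)\leq1/4$. This proves (\ref{grad}).

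\medskip\noindent
{\it Step 2: the effect of the bias.} For $b>0$ we show that
\begin{equation}\label{drift}
\kappa_{k+t}(\G)\leq\Prob(S_t>-D)+\frac1b\sqrt{\frac{\alpha}{2(k+1)}}.
\end{equation}
Start a profile at time $k$ from $\phi_k(j)=H(k)-\min\{1,(D-j)\omega(k)\}$. Statement (ii) of Lemma \ref{radial} holds at time $k$ if the center is a node attaining $H(k)$. Iterating (\ref{prof}) therefore gives
$$
\Phi(k+t)\leq H(k)-\phi_{k+t}(0)=\Exp\min\{1,\omega(k)Y_t\},
$$
where $Y_0=D$ and $Y_{s+1}$ is $Y_s+\xi_s$ truncated to $[0,D]$. By induction, $Y_t\leq\max\{D+S_t,Z_t\}$ with $Z_t=\max_{0\leq s\leq t}(S_t-S_s)$. The variable $Z_t$ has the same law as $\max_{0\leq s\leq t}S_s$, and the gambler's ruin formula gives
\begin{equation}\label{ruin}
\Prob\Big(\sup_sS_s\geq j\Big)=(\alpha/\beta)^j,\qquad j\geq1.
\end{equation}
So $\Exp Z_t\leq\alpha/b$, and $\Phi(k+t)\leq\Prob(S_t>-D)+\omega(k)\alpha/b$. Now (\ref{drift}) follows from (\ref{grad}).

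\medskip\noindent
{\it Step 3: proof of (i).} Suppose first that $bD\leq\sigma$. Then $b\leq\sigma/2$ and $\alpha\geq\sigma/4$. By (\ref{grad}), $\Phi(k)\leq D\omega(k)\leq1/2$ for $k=\lfloor8D^2/\sigma\rfloor$, and this $k$ is at most $16\tau$.

Suppose next that $bD>\sigma$. Take $k=\lfloor4D/b\rfloor$ and $t=\lceil8D/b\rceil$. The second term in (\ref{drift}) is at most $\sqrt{\sigma/(16bD)}\leq1/4$. By Chebyshev's inequality, the first term is at most $\sigma t/(7bt/8)^2\leq8\sigma/(49bD)\leq1/4$. Hence $T_{1/2}\leq k+t\leq13D/b\leq26\tau$.

For the lower bound let $k\leq\tau/12$, so that $bk\leq D/12$ and $\sigma k\leq D^2/12$. If the walk started at $\lceil D/2\rceil$ leaves $\{1,\dots,D\}$ by time $k$, then $|S_t+bt|\geq5D/12$ for some $t\leq k$. By Kolmogorov's inequality this has probability at most $12/25$. Theorem \ref{lower} gives $\kappa_k(\G)>1/2$.

\medskip\noindent
{\it Step 4: proof of (ii).} All constants in this step depend only on the weights and $\epsilon$. Fix $k$ so that the second term in (\ref{drift}) is at most $\epsilon/2$. For $t=\lceil D/b+C_1\sqrt D\rceil$, the first term is at most $(1/b+C_1+1)/(bC_1)^2$, which is below $\epsilon/2$ for large $C_1$. This proves the upper bound.

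For the lower bound, fix an integer $L\geq0$ with $(\alpha/\beta)^{L+1}\leq(1-\epsilon)/3$. By enlarging $C$ we may assume $D>L$. Start the walk at $D-L$. By (\ref{ruin}), the probability that it ever exceeds $D$ is at most $(1-\epsilon)/3$. Let $0\leq t\leq(D-L)/b-C_2\sqrt D$. By Kolmogorov's inequality, the probability that the walk reaches $0$ by time $t$ is at most $1/(b^3C_2^2)$, which is below $(1-\epsilon)/3$ for large $C_2$. Then $\kappa_t(\G)\geq q_t(D)>\epsilon$ for all such $t$. \qed

\section{Vector States}

The comparison arguments above depend on the order of $\mathbb R$. In this section we show that the local estimate (\ref{grad}) has a counterpart that needs no order, and that it yields the quadratic law in every dimension.

\subsection{The Circumcenter Algorithm}

Let $(X,\delta)$ be a \emph{Hadamard space}, that is, a complete geodesic metric space in which
\begin{equation}\label{cat}
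\delta\big([y,z]_s,p\big)^2\leq(1-s)\delta(y,p)^2+s\,\delta(z,p)^2-s(1-s)\delta(y,z)^2
\end{equation}
for all $y,z,p\in X$ and $s\in[0,1]$. Here $[y,z]_s$ is the point at fraction $s$ of the geodesic from $y$ to $z$. The main example is a Euclidean or Hilbert space, where $[y,z]_s=(1-s)y+sz$. Hyperbolic spaces, complete metric trees, and positive definite matrices with the affine-invariant metric are further examples.

We use two standard facts \cite[Propositions II.2.2 and II.2.7]{bh}. First,
\begin{equation}\label{bus}
\delta\big([y,z]_s,[\tilde y,\tilde z]_s\big)\leq(1-s)\delta(y,\tilde y)+s\,\delta(z,\tilde z).
\end{equation}
Second, every nonempty finite set lies in a unique closed ball of smallest radius. Its center and radius are the \emph{circumcenter} and the \emph{circumradius} of the set.

Let $x_i(k)\in X$, and let $c_i(k)$ and $r_i(k)$ be the circumcenter and circumradius of $\{x_j(k):j\in\N_i\}$. For a constant self-confidence $\eta\in[0,1)$ and $\sigma=1-\eta$, the circumcenter algorithm is
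\begin{equation}\label{circ}
x_i(k+1)=\big[x_i(k),c_i(k)\big]_\sigma .
\end{equation}
It uses no memory, identifiers or common coordinates, and no knowledge of $n$ or $D$. For $X=\mathbb R$ it is (\ref{alg}) with $\alpha=\beta=\sigma/2$. We now put $\Phi(k)=\max_{i,j}\delta(x_i(k),x_j(k))$ and keep Definition \ref{def1}.

\subsection{Basic Lemmas}

The first lemma expresses the known fact that a circumcenter is a barycenter; see \cite{pass}, and \cite[Lemma 4.6]{ams} for a related Euclidean inequality. We include a proof.

\begin{lem}\label{var}
Let finitely many points $y_j\in X$ have circumcenter $c$ and circumradius $r$. There are weights $\lambda_j\geq0$ with sum one such that
$$
r^2+\delta(c,p)^2\leq\sum_j\lambda_j\delta(y_j,p)^2\qquad\text{for all } p\in X.
$$
\end{lem}
{\it Proof.} Let $K$ be the set of real vectors $(a_j)$ for which some $p\in X$ satisfies $a_j\geq\delta(y_j,p)^2$ for all $j$. By (\ref{cat}), $K$ is convex. By minimality of $r$, it is disjoint from the open convex set $\{a:a_j<r^2\text{ for all }j\}$. The latter set is unbounded below in every coordinate, so a separating hyperplane has a non-negative normal $\lambda$. Scale $\lambda$ to have sum one.

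Then $f(p)=\sum_j\lambda_j\delta(y_j,p)^2$ satisfies $f(p)\geq r^2$ for all $p$, while $f(c)\leq r^2$. For $0<s\leq1$, (\ref{cat}) gives
$$
r^2\leq f\big([c,p]_s\big)\leq(1-s)r^2+sf(p)-s(1-s)\delta(c,p)^2.
$$
Subtract $(1-s)r^2$, divide by $s$, and let $s\to0$. \qed

\medskip

The second lemma is the key step. One set of weights controls both the positions and the radii.

\begin{lem}\label{key}
Fix $i$ and $k$, and let $(\lambda_j)_{j\in\N_i}$ be weights given by Lemma \ref{var} for the points $x_j(k)$, $j\in\N_i$. Then, for all $p\in X$,
\begin{equation}\label{k1}
\sigma r_i(k)^2+\delta\big(x_i(k+1),p\big)^2\leq\eta\,\delta\big(x_i(k),p\big)^2+\sigma\sum_{j\in\N_i}\lambda_j\delta\big(x_j(k),p\big)^2.
\end{equation}
If $k\geq1$, then also
\begin{equation}\label{k2}
r_i(k)^2\leq\eta\,r_i(k-1)^2+\sigma\sum_{j\in\N_i}\lambda_jr_j(k-1)^2.
\end{equation}
\end{lem}
{\it Proof.} By (\ref{cat}), $\delta(x_i(k+1),p)^2\leq\eta\,\delta(x_i(k),p)^2+\sigma\delta(c_i(k),p)^2$. Applying Lemma \ref{var} to the last term gives (\ref{k1}).

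For (\ref{k2}), consider the point obtained by making the previous move of node $i$ from the opposite end of its geodesic:
$$
w=\big[c_i(k-1),x_i(k-1)\big]_\sigma.
$$
For $j\in\N_i$, inequality (\ref{bus}) gives
\begin{align*}
\delta\big(x_j(k),w\big)&\leq\eta\,\delta\big(x_j(k-1),c_i(k-1)\big)+\sigma\,\delta\big(c_j(k-1),x_i(k-1)\big)\\
&\leq\eta\,r_i(k-1)+\sigma r_j(k-1).
\end{align*}
The second line uses both $j\in\N_i$ and $i\in\N_j$. By convexity, $\delta(x_j(k),w)^2\leq\eta\,r_i(k-1)^2+\sigma r_j(k-1)^2$. Lemma \ref{var} with $p=w$ gives $r_i(k)^2\leq\sum_j\lambda_j\delta(x_j(k),w)^2$, and (\ref{k2}) follows. \qed

\subsection{Convergence for the Circumcenter Algorithm}

\begin{thm}\label{vector}
Consider Algorithm (\ref{circ}), with constant $\sigma=1-\eta\in(0,1]$, on a fixed connected bidirectional graph and in a Hadamard space with more than one point.

(i) If the initial states lie in a ball of radius $R$, then for all $i$ and $k$,
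$$
r_i(k)\leq\frac{R}{\sqrt{\sigma(k+1)}}.
$$

(ii) All states converge to a common limit. If $D\geq2$ and $\epsilon\in(0,1)$, then
$$
\frac{(D+1)^2}{\pi^2\sigma}\ln\frac1\epsilon\ \leq\ T_\epsilon(\G)\ \leq\ \frac{2(D+1)^2}{\sigma}\Big\lceil\log_2\frac1\epsilon\Big\rceil.
$$
\end{thm}
{\it Proof.} (i) Let $p$ be the center of the ball, and put
$$
F_i(k)=\sigma(k+1)r_i(k)^2+\delta\big(x_i(k+1),p\big)^2.
$$
By (\ref{k1}), $F_i(0)\leq R^2$. For $k\geq1$, adding $\sigma k$ times (\ref{k2}) to (\ref{k1}) gives
$$
F_i(k)\leq\eta F_i(k-1)+\sigma\sum_{j\in\N_i}\lambda_jF_j(k-1).
$$
By induction $F_i(k)\leq R^2$ for all $i$ and $k$, which proves (i).

(ii) Let $R$ be the circumradius of the set of all initial states. Apply Lemma \ref{var} to this set, with $p$ an initial state at distance $R$ from the circumcenter. This gives Jung's inequality $2R^2\leq\Phi(0)^2$.

Two nodes at graph distance at most two lie in a common set $\N_i$, so their states are within $2r_i(k)$. Cutting a shortest path into at most $\lceil D/2\rceil$ pieces of length at most two, and using (i), we get
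$$
\Phi(k)\leq(D+1)\max_ir_i(k)\leq\frac{D+1}{\sqrt{2\sigma(k+1)}}\,\Phi(0).
$$
The factor is at most $1/2$ for $k=\lfloor2(D+1)^2/\sigma\rfloor$. The algorithm is time-invariant, so repeating this estimate gives the upper bound on $T_\epsilon$. By (\ref{k1}), a closed ball that contains all states at one time contains them at all later times. The states are thus eventually confined to arbitrarily small balls, and they have a common limit because $X$ is complete.

For the lower bound, place the initial states on a nontrivial geodesic segment. The circumcenter of a finite subset of the segment is the midpoint of its two extreme points. So (\ref{circ}) reduces to (\ref{alg}) with $\alpha=\beta=\sigma/2$. By Theorem \ref{lower} and (\ref{rho}), $\kappa_k(\G)\geq\rho^k$ with
$$
1-\rho=\sigma\Big(1-\cos\frac\pi{D+1}\Big)\leq\min\Big\{\frac12,\ \frac{\sigma\pi^2}{2(D+1)^2}\Big\}.
$$
Hence $\ln\rho\geq-2(1-\rho)\geq-\sigma\pi^2/(D+1)^2$, which gives the lower bound. \qed

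\medskip

In Euclidean space a circumcenter lies in the convex hull of its set, so $k$ steps of (\ref{circ}) form a valid $k$-step algorithm. Theorems \ref{cube} and \ref{vector}(i) give the following.

\begin{coro}\label{opt}
Let $k\geq1$ and let the initial states lie in a Euclidean unit ball. After $k$ steps of (\ref{circ}) with $\eta=0$, any two neighbors are within $2/\sqrt{k+1}$, on every bidirectional graph and in every dimension. No valid $k$-step algorithm guarantees less than $1/(2\sqrt k)$ on all such graphs and in all dimensions.
\end{coro}

\begin{remark}
Corollary \ref{opt} concerns neighbors. For global agreement, nodes with memory can of course collect all initial states in $D$ steps. The order $D^2$ is nevertheless unavoidable for an anonymous memoryless rule that commutes with rotations and selects a point in the convex hull of the states a node sees. This is the familiar regular polygon obstruction; compare \cite{castenow}. On a cycle of $2D$ nodes placed at the vertices of a regular polygon, such a rule keeps the polygon regular and multiplies its radius by at least $\cos(\pi/D)$ in each step.
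\end{remark}

\section{Examples}

\noindent{\bf Example 1.} The threshold in W2 is sharp. Take any first weights $(\alpha_0,\eta_0,\beta_0)=(\alpha,\eta,\beta)$ with $\alpha<\beta$ and $0<\eta^2<\alpha\beta$. Let the second step be a maximizing step, $\beta_1=1$, which satisfies the inequality in W2. Then $q_2(2)=\max\{\alpha,\eta\}$.

On the cycle with five nodes, which has diameter two, start from
$$
x(0)=(0,\ c,\ c,\ 1,\ 0),\qquad c=\frac{\beta}{\beta+\eta}.
$$
Then $x(1)=\big(\beta c,\ \beta,\ \beta+(\alpha+\eta)c,\ \beta+\eta,\ \beta\big)$. So $x_1(2)=\beta$ and $\Phi(2)\geq(\alpha+\eta)c$. Since
$$
(\alpha+\eta)c-\alpha=\frac{\eta(\beta-\alpha)}{\beta+\eta}>0,\qquad(\alpha+\eta)c-\eta=\frac{\alpha\beta-\eta^2}{\beta+\eta}>0,
$$
we have $\kappa_2(\G)>q_2(2)$. For instance, the weights $(1/4,1/4,1/2)$ give $\Phi(2)=1/3$ and $q_2(2)=1/4$. The case $\alpha>\beta$ is symmetric, with a minimizing second step.

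\medskip
\noindent{\bf Example 2.} Join two complete graphs on $n/2\geq2$ nodes by one link, so that $D=3$. By Theorem \ref{exact}, the midpoint rule has $\kappa_k(\G)=2^{-\lfloor k/2\rfloor}$ for every such $n$. Now start a linear iteration with doubly stochastic weights from $0$ on one side and $1$ on the other. The sum of the states on either side changes by at most one per step, so $\Phi(k)\geq1-4k/n$. The max--min rule avoids this bottleneck at the price of not preserving the average.

\medskip
\noindent{\bf Example 3.} In the nearest-value graph of \cite{sj}, each node listens to the $\mu$ closest distinct values on each side of its own. Run the midpoint rule with $n>2\mu$ and distinct initial states. The strict order of the states is preserved \cite[proof of Theorem 10]{sj}, so the graph is fixed and bidirectional, with $D=\lceil(n-1)/\mu\rceil$. By Corollary \ref{rate}, the asymptotic convergence factor is at most $\rho=\cos(\pi/(D+1))$. For $n=128$ and $\mu=2,5,8$, the values of $\rho^{500}$ are about $0.56$, $0.034$ and $0.0002$. This is consistent with the rapid speed-up near $\mu=5$ that was observed numerically in \cite{sj} after $500$ steps.

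\section{Conclusions}

On a fixed bidirectional graph, the worst-case speed of synchronous max--min consensus is governed by the diameter. Under W1 or W2 this holds as an exact identity for scalar states. For all constant weights it holds for the halving time up to absolute constants, and averaging gives way to maximizing at a relative bias of order $1/D$. The unbiased quadratic law extends to the circumcenter algorithm in every Hadamard space, and in high Euclidean dimension that algorithm achieves local agreement at the best possible order.

We have not determined $\kappa_k(\G)$ exactly outside W1 and W2. In particular, we do not know whether Corollary \ref{rate} holds for all constant weights. It also remains open whether Theorem \ref{vector} survives arbitrary asynchronous updates.

\end{document}
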